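# The Costliest Demand Pattern for a Finite-Horizon Production Inventory Model

Claude

*Autonomous unpublished manuscript*

This paper asks which demand pattern makes the optimal production plan most expensive in a finite-horizon model with constant production and deterioration rates and no shortages. Among demand rates that have a given total and lie between zero and the production rate, exactly one is costliest, whether the number of cycles is fixed or optimized. Apart from the trivial single-cycle case, it is determined by a pair of advance–delay equations, which we integrate in closed form up to finitely many constants. For a fixed number of at least two cycles, it has a continuum of optimal schedules. Its optimal total cost exceeds that of level demand by at most one setup cost, and by at most $\log 2$ setup costs when there is no deterioration. Both constants are best possible.

## 1. Introduction

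This paper examines the production inventory model of Benkherouf and Boushehri [1] from the side of the demand. Work on such models, from Donaldson [2] and Henery [3] to Benkherouf and Gilding [4], takes the demand as given and seeks the best schedule. Suppose instead that a plant agrees to deliver a fixed total, lets the customer choose the timing within its capacity, and then schedules optimally. Which timing costs the most, and how much more does it cost than level demand?

Earlier worst-case studies of lot sizing have other aims. Bitran et al. [5] bound the errors of heuristics, and show that the loss from partitioning the horizon is bounded by setup costs. Van den Heuvel and Wagelmans [6] bound the holding cost within one optimal order interval.

The closest work that we know is Diamond's inspection game [7], in which an inspector tries to detect an event soon after it occurs. Diamond solved it explicitly for a linear loss and gave a computational procedure for other losses. After time reversal, his game is our problem with a fixed number of cycles and an infinite production rate, where the cost is linear in the demand. We borrow his idea of randomizing over a one-parameter family of schedules.

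With a finite production rate the cost is nonlinear in the demand. Without deterioration, a change of clock still leads back to Diamond's linear solution. With deterioration, the equations for the demand and for the schedules are coupled. We solve this case for every number of cycles (Theorems 4.5 and 4.7) and with that number optimized (Theorem 4.6). The logarithmic cost formula of [1] is what makes this possible: it is concave in the demand, and it leads to an integrable system. Theorem 4.10 gives the sharp comparison with level demand.

The next section sets out the model and the problem. Section 3 collects the tools, Section 4 proves the main results, and Section 5 closes with some remarks.

## 2. Mathematical Model

We make the following assumptions:

1. one item is produced over a finite horizon, without shortages;
2. the horizon is divided into cycles, each starting and ending with zero stock;
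3. in each cycle, production runs at a constant rate from the start and then stops;
4. stock deteriorates at a constant proportional rate;
5. every cycle, including the one starting at time zero, incurs a setup cost.

The notation is as follows:

- $H$: the length of the horizon,
- $p$: the production rate,
- $D(t)$: the demand rate, a measurable function with $0\le D\le p$,
- $Q$: the total demand, with $0<Q<pH$,
- $\alpha\ge0$: the deterioration rate,
- $K>0$: the setup cost,
- $c=c_h+\alpha c_1>0$: the holding and deterioration cost per unit per unit time.

We choose units so that $p=c=1$. To restore them, replace $D,Q,K$ by $D/p,Q/p,K/(cp)$ and multiply costs by $cp$. Let $\mathcal D_Q$ be the set of demand rates with total $Q$, identified when they agree almost everywhere (a.e.). Put

$$\phi(t)=\int_0^te^{\alpha s}ds,\qquad U_D(t)=\int_0^te^{\alpha s}\{1-D(s)\}ds,\qquad V_D(t)=\int_0^te^{\alpha s}D(s)ds.$$

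In a cycle $[x,y]$, production stops at the time $\tau=\tau_D(x,y)$ for which $\int_x^\tau e^{\alpha t}dt=\int_x^ye^{\alpha t}D\,dt$, that is,

$$\phi(\tau)=U_D(x)+V_D(y).\tag{2.1}$$

For $\alpha>0$, the cost of the cycle without its setup is the amount lost divided by $\alpha$. As in [1, Lemma 2.1], it equals

$$R_D(x,y)=\frac1\alpha\Big(\tau-x-\int_x^yD\,dt\Big)=\frac1{\alpha^2}\log\Big\{1+\alpha\int_x^ye^{\alpha(t-x)}D\,dt\Big\}-\frac1\alpha\int_x^yD\,dt.\tag{2.2}$$

For $\alpha=0$ it is the limit

$$R_D(x,y)=\int_x^y(t-x)D\,dt-\frac12\Big(\int_x^yD\,dt\Big)^2.\tag{2.3}$$

**Lemma 2.1.** *For every real $z$,*

$$R_D(x,y)\le\int_x^y\phi(t-z)D(t)dt-\int_x^z\phi(t-z)dt,\tag{2.4}$$

*with equality exactly when $z=\tau_D(x,y)$. In particular, $R_D(x,y)$ is concave in $D$.*

*Proof.* The derivative of the right side in $z$ is $e^{-\alpha z}\{\phi(z)-\phi(\tau)\}$, so its only minimum is at $z=\tau$. Its value there is (2.2) or (2.3). A minimum of affine functions of $D$ is concave. ∎

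A schedule with $n$ cycles is a sequence $0=t_0\le\dots\le t_n=H$, and we call $t_1,\dots,t_{n-1}$ its *restarts*. Let

$$s_n(D)=\min_{t_1,\dots,t_{n-1}}\sum_{i=1}^nR_D(t_{i-1},t_i),\qquad TC^*(D)=\min_{n\ge1}\{nK+s_n(D)\}.$$

Our problem is to maximize $s_n$ and $TC^*$ over $\mathcal D_Q$. To treat both together, extend $s_n$ to real $n\ge1$ by linear interpolation and set

$$W(\nu)=\sup_{D\in\mathcal D_Q}s_{1+\nu}(D),\qquad\nu\ge0.\tag{2.5}$$

The case $\nu=0$ is immediate. On $\mathcal D_Q$, the cost $R_D(0,H)$ is a strictly increasing function of $\int_0^H\phi D\,dt$. Its only maximizer is therefore the indicator function of $[H-Q,H]$, which we denote by $D_0^*$.

**Remark 2.2.** In [1] the demand is differentiable and $0<D<p$. Such rates with total $Q$ are dense in $\mathcal D_Q$ in the $L^1$ norm. By Lemma 2.1, $s_n$ is Lipschitz in that norm, uniformly in $n$. Our maxima are thus the exact suprema over the class of [1].

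## 3. Technical Preliminaries

This section records some properties of the cost and two classical theorems. Write $g(x,y)=1+\alpha\{U_D(x)+V_D(y)\}$, so that $g(t,t)=e^{\alpha t}$. Differentiating (2.2) or (2.3) gives, a.e.,

$$\partial_yR_D=D(y)\frac{U_D(y)-U_D(x)}{g(x,y)},\qquad\partial_xR_D=-\{1-D(x)\}\frac{V_D(y)-V_D(x)}{g(x,y)}.\tag{3.1}$$

It follows that

$$R_D(x,y)=\iint_{x<s<t<y}\frac{dU_D(s)\,dV_D(t)}{g(s,t)^2},\tag{3.2}$$

since integrating out $s$ leaves $\int_x^y\partial_yR_D(x,t)dt$. The cost of a schedule is thus the mass of the pairs $s<t$ that no restart separates. In particular, splitting a cycle never raises the cost.

The next lemma is proved in [1] under conditions on $D$. The standard exchange argument for Monge costs [8] needs none.

**Lemma 3.1.** *For every demand rate $D$, $s_n(D)$ is convex in $n$.*

*Proof.* Let $(x_i)$ and $(y_i)$ be optimal schedules with $n-1$ and $n+1$ cycles. Let $j\ge1$ be the least index with $y_{j+1}\le x_j$. Then $x_{j-1}\le y_j\le y_{j+1}\le x_j$, and (3.2) gives

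$$R_D(x_{j-1},y_{j+1})+R_D(y_j,x_j)\le R_D(x_{j-1},x_j)+R_D(y_j,y_{j+1}).$$

Both $(x_0,\dots,x_{j-1},y_{j+1},\dots,y_{n+1})$ and $(y_0,\dots,y_j,x_j,\dots,x_{n-1})$ have $n$ cycles. Hence $2s_n\le s_{n-1}+s_{n+1}$. ∎

**Theorem 3.2** (Schauder). *A continuous map of a nonempty compact convex subset of a Banach space into itself has a fixed point.*

**Theorem 3.3** (see Sion [9]). *Let $X,Y$ be nonempty compact convex subsets of topological vector spaces. If $f:X\times Y\to\mathbb R$ is concave and upper semicontinuous in $x$, and convex and lower semicontinuous in $y$, then $\max_x\min_yf=\min_y\max_xf$.*

## 4. Costliest Demand Pattern

Fix $\nu>0$. We shall construct a demand rate together with a clock $\sigma$ on which optimal restarts are one unit apart.

Consider numbers $\kappa>0$ and $0<b<\phi(H)$, and nondecreasing functions $U,V$ on $\mathbb R$ whose restrictions to $[0,\nu]$ are Lipschitz, such that

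$$\begin{aligned}U&=0\ \text{ on }(-\infty,0),&U&=\phi(H)-b\ \text{ on }[\nu,\infty),\\V&=0\ \text{ on }(-\infty,0],&V&=b\ \text{ on }(\nu,\infty).\end{aligned}\tag{4.1}$$

Thus $U$ may jump at $0$ and $V$ may jump at $\nu$. Define $T=\phi^{-1}(U+V)$ and

$$E(\sigma)=1+\alpha\{U(\sigma)+V(\sigma)\},\qquad G(\sigma)=1+\alpha\{U(\sigma-1)+V(\sigma)\},$$

$$A(\sigma)=\frac{U(\sigma)-U(\sigma-1)}{G(\sigma)},\qquad B(\sigma)=\frac{V(\sigma+1)-V(\sigma)}{G(\sigma+1)},\qquad J=AB.$$

We call $(U,V,b,\kappa)$ a *profile of order $\nu$* if

$$U'=\kappa EA,\qquad V'=\kappa EB\qquad\text{a.e. on }(0,\nu),\tag{4.2}$$

$$\kappa E(0)\int_0^1\frac{d\sigma}{G(\sigma)}=1.\tag{4.3}$$

Note that $T=0$ for $\sigma<0$ and $T=H$ for $\sigma>\nu$. Since $E=e^{\alpha T}$, a profile satisfies $T'=\kappa(A+B)$ a.e. in between.

**Lemma 4.1.** *For a profile, $A$ and $B$ are bounded away from zero on $[0,\nu]$, and $0<T(0)<T(\nu)<H$. The demand rate*

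$$D^*(t)=\begin{cases}0,&t<T(0),\\[2pt]\dfrac{B(\sigma)}{A(\sigma)+B(\sigma)},&t=T(\sigma),\ 0\le\sigma\le\nu,\\[8pt]1,&t>T(\nu),\end{cases}\tag{4.4}$$

*satisfies $U_{D^*}\circ T=U$ and $V_{D^*}\circ T=V$. Its total is*

$$q=\int_0^\nu\frac{V'}{E}\,d\sigma+H-T(\nu).\tag{4.5}$$

*Proof.* We have $U'\le\kappa e^{\alpha H}U$ and $U(\nu)>0$, so $U(0)>0$. Hence $A\ge e^{-\alpha H}U(0)$ on $[0,1)$.

If $A(\sigma_0)=0$ with $1\le\sigma_0\le\nu$, then $U$ is constant on $[\sigma_0-1,\sigma_0]$. By (4.2), $A$ then has a zero in $[\sigma_0-1,\sigma_0-1/2]$. Repetition produces a zero in $[0,1)$, which is impossible. As $A$ is continuous on $[1,\nu]$, it is bounded away from zero. The same argument applied to $b-V(\nu-\sigma)$ treats $B$ and gives $V(\nu)<b$. The inequalities for $T$ follow.

The functions $V_{D^*}\circ T$ and $V$ vanish at $0$ and have derivative $\kappa EB$, so they agree on $[0,\nu]$. Subtraction from $\phi(T)$ gives the identity for $U$. Both identities extend beyond $\nu$, because $U_{D^*}$ is constant after $T(\nu)$. Finally, $D^*(T)T'=V'/E$ gives (4.5). ∎

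**Lemma 4.2.** *For every $\nu>0$ and $0<Q<H$ there is a profile with $q=Q$.*

*Proof.* Put $M=e^{\alpha H}$ and $\mathcal I=[Q,Q+\phi(H)-H]\subset(0,\phi(H))$. Let $\mathcal K$ consist of the nondecreasing functions $f:[0,\nu]\to[0,1]$ with $f(\nu)=1$ and Lipschitz constant at most $M^2$. This set is convex, and compact in the uniform norm.

Given $(f_1,f_2,b)\in\mathcal K^2\times\mathcal I$, set

$$U(\sigma)=\{\phi(H)-b\}f_1(\sigma),\qquad V(\sigma)=b\{1-f_2(\nu-\sigma)\}$$

on $[0,\nu]$. Extend them by (4.1), and define $\kappa$ by (4.3) and $q$ by (4.5). Since $1\le E,G\le M$, we have $\kappa\le M$. The functions

$$k_1(\sigma)=\frac{\kappa E(\sigma)}{G(\sigma)},\qquad k_2(\sigma)=\frac{\kappa E(\nu-\sigma)}{G(\nu-\sigma+1)}$$

therefore take values in $(0,M^2]$. Let $y_i$ solve the linear equation

$$y_i'(\sigma)=k_i(\sigma)\{y_i(\sigma)-y_i(\sigma-1)\},\qquad y_i(0)=1,\qquad y_i=0\text{ on }(-\infty,0).$$

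Its derivative solves the Volterra equation

$$y_i'(\sigma)=k_i(\sigma)\Big\{\mathbf 1_{\sigma<1}+\int_{\max(0,\sigma-1)}^\sigma y_i'\Big\},$$

whose data are nonnegative. Hence $0\le y_i'\le M^2y_i$, and $y_i/y_i(\nu)\in\mathcal K$.

From $E\ge1$, and $\phi'\ge1$ on $[0,H]$, we get

$$q\le V(\nu)+\phi(H)-\phi(T(\nu))=b,\qquad H-q=T(0)+\int_0^\nu\frac{U'}E\,d\sigma\le\phi(H)-b.$$

Thus $b+Q-q\in\mathcal I$, and

$$(f_1,f_2,b)\longmapsto\big(y_1/y_1(\nu),\ y_2/y_2(\nu),\ b+Q-q\big)$$

maps $\mathcal K^2\times\mathcal I$ into itself.

This map is continuous. Along a convergent sequence of arguments the $k_i$ converge uniformly, and so do the $y_i$ by Gronwall's inequality. Also $V'$ converges weakly in $L^2$ and $1/E$ converges uniformly, so $q$ converges. Theorem 3.2 gives a fixed point, which satisfies (4.2) and $q=Q$. ∎

Fix a profile and write $\nu=N+\theta$, with $N$ an integer and $0\le\theta<1$. For $0<\xi<1$, let $\pi_\xi$ be the schedule whose restarts are the times $T(\xi+j)$ with $j=0,1,\dots$ and $\xi+j\le\nu$. It has $N+1$ restarts if $\xi\le\theta$ and $N$ otherwise. Averaging its cost over $\xi$ gives, for any demand rate $D$,

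$$F(D):=\int_0^{\nu+1}R_D\big(T(\sigma-1),T(\sigma)\big)d\sigma\ \ge\ s_{1+\nu}(D).\tag{4.6}$$

Put

$$\Phi(\sigma)=\kappa\int_0^\sigma J,\qquad\delta=\int_0^{U(0)}\!\!\int_0^{V(1)}\frac{dv\,du}{\{1+\alpha(u+v)\}^2}.$$

**Lemma 4.3.** *Every $\pi_\xi$ is optimal for $D^*$ among schedules with the same number of cycles. Hence $F(D^*)=s_{1+\nu}(D^*)$. For $\nu\ge1$ this value is $\Phi(\nu)-(\nu-1)\delta$.*

*Proof.* Write $R=R_{D^*}$. The measure in (3.2) is carried by pairs with $s<T(\nu)$ and $t>T(0)$. A restart separating such a pair still does so when moved to the nearest point of $[T(0),T(\nu)]$. It is therefore enough to consider restarts $T(\sigma)$ with $0\le\sigma\le\nu$.

For $\sigma\le\eta$ let $\rho(\sigma,\eta)=R(T(\sigma),T(\eta))$. When the variable of differentiation lies in $(0,\nu)\setminus\{1,\nu-1\}$, (3.1) gives

$$\partial_\eta\rho=\kappa B(\eta)\frac{U(\eta)-U(\sigma)}{1+\alpha\{U(\sigma)+V(\eta)\}},\qquad\partial_\sigma\rho=-\kappa A(\sigma)\frac{V(\eta)-V(\sigma)}{1+\alpha\{U(\sigma)+V(\eta)\}}.$$

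The first fraction strictly decreases in $U(\sigma)$ and equals $A(\eta)$ when $U(\sigma)=U(\eta-1)$. The second strictly increases in $V(\eta)$ and equals $B(\sigma)$ when $V(\eta)=V(\sigma+1)$. Consequently

$$\begin{aligned}\operatorname{sign}\{\partial_\eta\rho-\Phi'(\eta)\}&=\operatorname{sign}\{U(\eta-1)-U(\sigma)\},\\\operatorname{sign}\{\partial_\sigma\rho+\Phi'(\sigma)\}&=\operatorname{sign}\{V(\sigma+1)-V(\eta)\}.\end{aligned}\tag{4.7}$$

Take $\sigma=-1$ in the first line and $\eta=\nu+1$ in the second. Since $R(0,T(0))=R(T(\nu),H)=0$, we obtain on $[0,\nu]$

$$\begin{aligned}R(0,T(\eta))&\ge\Phi(\eta),&&\text{with equality for }\eta\le1,\\R(T(\sigma),H)&\ge\Phi(\nu)-\Phi(\sigma),&&\text{with equality for }\sigma\ge\nu-1.\end{aligned}\tag{4.8}$$

If $\nu<1$, then $\pi_\xi$ has at most one restart, and (4.8) proves its optimality.

Let $\nu\ge1$, and consider $\rho(\sigma,\eta)-\Phi(\eta)+\Phi(\sigma)$ on the triangle $0\le\sigma\le\eta\le\nu$. By (4.7), it is constant on the segment $\eta=\sigma+1$. By (4.8) and (3.2), the constant is

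$$R(T(0),T(1))-R(0,T(1))=-\delta.$$

From any point of the triangle we can reach the segment by moving one coordinate at a time so that $|\eta-\sigma-1|$ decreases. By (4.7), the function decreases along the way. Hence

$$\rho(\sigma,\eta)\ge\Phi(\eta)-\Phi(\sigma)-\delta,\quad\text{with equality for }\eta=\sigma+1.\tag{4.9}$$

Summing (4.8) and (4.9), a schedule with $k\ge1$ restarts costs at least $\Phi(\nu)-(k-1)\delta$. Each $\pi_\xi$ attains this bound, and the mean of $k$ over $\xi$ is $\nu$. ∎

**Lemma 4.4.** *There is a number $\mu$ with $1+\alpha\mu=1/\kappa$ such that, for every measurable $D$ with $0\le D\le1$,*

$$F(D)\le F(D^*)+\mu\int_0^H(D-D^*)dt.\tag{4.10}$$

*Equality holds only if $D=D^*$ a.e.*

*Proof.* Let $\tau(\sigma)$ be the stopping time for $D^*$ in the cycle $[T(\sigma-1),T(\sigma)]$. By (2.1), $\phi(\tau(\sigma))=U(\sigma-1)+V(\sigma)$, so $e^{\alpha\tau}=G$. The identity $\phi(t-\tau)=e^{-\alpha\tau}\{\phi(t)-\phi(\tau)\}$ gives

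$$\phi\big(T(\sigma)-\tau(\sigma)\big)=A(\sigma),\qquad\phi\big(T(\sigma)-\tau(\sigma+1)\big)=-B(\sigma).\tag{4.11}$$

Let $\sigma(t)$ be the inverse of $T$ on $[T(0),T(\nu)]$, extended by $0$ on the left and by $\nu$ on the right. Apply (2.4) with $z=\tau(\sigma)$ to each cycle in (4.6). It is an equality for $D^*$, so Fubini's theorem yields

$$F(D)-F(D^*)\le\int_0^H\psi\,(D-D^*)dt,\qquad\psi(t)=\int_{\sigma(t)}^{\sigma(t)+1}\phi\big(t-\tau(s)\big)ds.\tag{4.12}$$

The function $\Psi=\psi\circ T$ is Lipschitz on $[0,\nu]$. From $\phi'=1+\alpha\phi$ and (4.11),

$$\Psi'=(1+\alpha\Psi)T'-A-B=\zeta T',\qquad\text{where }\zeta=1+\alpha\Psi-1/\kappa.$$

Thus $\zeta'=\alpha T'\zeta$, and (4.3) says that $\zeta(0)=0$. It follows that $\zeta=0$, and that $\Psi$ is a constant $\mu$ with $1+\alpha\mu=1/\kappa$.

On the two outer intervals $\psi$ is strictly increasing. Therefore $\psi<\mu$ before $T(0)$, where $D^*=0$, and $\psi>\mu$ after $T(\nu)$, where $D^*=1$. Hence $(\psi-\mu)(D-D^*)\le0$, which proves (4.10).

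Equality forces $D=D^*$ a.e. on the outer intervals. By Lemma 2.1, it also forces the two demands to have the same stopping time for a.e. $\sigma$, that is,

$$V_D(T(\sigma))-V_D(T(\sigma-1))=V(\sigma)-V(\sigma-1).$$

Both $V_D\circ T$ and $V$ vanish for $\sigma<0$. Induction over unit intervals and continuity show that they agree on $[0,\nu]$. So $D=D^*$ a.e. on the middle interval as well. ∎

These lemmas give the main result.

**Theorem 4.5.** *Let $\alpha\ge0$, $\nu>0$ and $0<Q<H$. There is exactly one profile of order $\nu$ with total $Q$. Its demand rate (4.4), denoted by $D_\nu^*$, is the only maximizer of $s_{1+\nu}$ on $\mathcal D_Q$.*

*In particular, for each integer $n\ge2$, $D_{n-1}^*$ is the only costliest demand for $n$ cycles, and all the schedules $\pi_\xi$, $0<\xi<1$, are optimal $n$-cycle schedules for it.*

*Proof.* Take any profile with total $Q$; one exists by Lemma 4.2. For $D\in\mathcal D_Q$, (4.6) and Lemmas 4.3 and 4.4 give

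$$s_{1+\nu}(D)\le F(D)\le F(D^*)=s_{1+\nu}(D^*),$$

and the second inequality is strict unless $D=D^*$.

It remains to show that $D^*$ determines the profile. It determines $b=V_{D^*}(H)$, $T(0)$ and $T(\nu)$. Since $\{1-D^*(T)\}T'=\kappa A$,

$$\kappa\sigma=\int_{T(0)}^{T(\sigma)}\frac{(1-D^*)(1+\alpha V_{D^*})}{U_{D^*}}\,dt,\qquad0\le\sigma\le\min(1,\nu).\tag{4.13}$$

If $\nu\le1$, this determines $\kappa$ and then $T$. If $\nu>1$, the right limit of $D^*$ at $T(0)$ determines $B(0)$, hence $V(1)$, hence $T(1)$. Then (4.13) determines $\kappa$, and $T$ on $[0,1]$. The relation $B=AD^*(T)/\{1-D^*(T)\}$ now determines $V(\sigma+1)$, and so $T(\sigma+1)$, one unit interval at a time. In both cases Lemma 4.1 recovers $U$ and $V$. ∎

Fractional orders enter when the plant also chooses the number of cycles.

**Theorem 4.6.** *For every $K>0$,*

$$\max_{D\in\mathcal D_Q}TC^*(D)=\min_{\nu\ge0}\{(1+\nu)K+W(\nu)\}.\tag{4.14}$$

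*If $\hat\nu$ attains the minimum, then $D_{\hat\nu}^*$ is the only maximizer.*

*Proof.* Let $f(D,\nu)=(1+\nu)K+s_{1+\nu}(D)$, so that $TC^*(D)=\min_\nu f(D,\nu)$. Values with $\nu K>W(0)$ are worse than $\nu=0$, so we may confine $\nu$ to a compact interval. By Lemma 3.1, $f$ is convex and continuous in $\nu$.

The set $\mathcal D_Q$ is convex and weakly compact in $L^2$. Each $R_D(x,y)$ is weakly continuous and concave in $D$, so $f$ is upper semicontinuous and concave in $D$. Theorem 3.3 gives (4.14).

A maximizer $D$ satisfies $f(D,\hat\nu)\ge TC^*(D)=(1+\hat\nu)K+W(\hat\nu)$. It therefore maximizes $s_{1+\hat\nu}$, and equals $D_{\hat\nu}^*$. ∎

We next integrate (4.2) for $\alpha>0$. Let $\xi$ range over $(0,\theta)$ or $(\theta,1)$, and suppose that $\pi_\xi$ has $k\ge1$ restarts there. Put

$$u_j=1+\alpha U(\xi+j-1),\qquad v_j=\alpha V(\xi+j-1).$$

Then $u_0=1$ and $v_{k+1}=\alpha b$, and for $1\le j\le k$,

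$$u_j'=\kappa\frac{(u_j+v_j)(u_j-u_{j-1})}{u_{j-1}+v_j},\qquad v_j'=\kappa\frac{(u_j+v_j)(v_{j+1}-v_j)}{u_j+v_{j+1}}.\tag{4.15}$$

Lattices of this type are known in connection with the Heisenberg spin chain [10, 11]. The proof below adapts the transfer-matrix method of that theory to our end conditions.

**Theorem 4.7.** *Let $\alpha>0$. On each such interval, all $u_j$ and $v_j$ are rational functions of the entries of $\exp(\kappa\xi\mathcal M)$, for a constant $k\times k$ matrix $\mathcal M$. Moreover, if $\nu=n-1$ with $n\ge2$ an integer, then for every $0<\xi<1$,*

$$\max_{D\in\mathcal D_Q}s_n(D)=\kappa\sum_{j=0}^{n-2}J(\xi+j)-\frac{n-2}{\alpha^2}\log\{1+\alpha^2J(0)\}.\tag{4.16}$$

*Proof.* Consider the complementary projections

$$P(u,v)=\frac1{u+v}\binom v1(1,\ u),\qquad I-P(u,v)=\frac1{u+v}\binom u{-1}(1,\ -v).$$

Direct subtraction gives

$$P(u,\tilde v)-P(u,v)=\frac{(u+v)(\tilde v-v)}{u+\tilde v}\,\partial_vP,\qquad P(u,v)-P(\tilde u,v)=\frac{(u+v)(u-\tilde u)}{\tilde u+v}\,\partial_uP,$$

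with the derivatives taken at $(u,v)$. Put $P_j=P(u_j,v_j)$ and $C_j=P(u_j,v_{j+1})$. Then (4.15) gives $P_j'=\kappa(C_j-C_{j-1})$. Also $C_{j-1}P_j=P_j=P_jC_j$. For an indeterminate $\omega$, the matrices $L_j=I-\omega P_j$ therefore satisfy

$$L_j'=\kappa\omega(C_{j-1}L_j-L_jC_j).$$

Here and below, primes denote derivatives in $\xi$. Let $Z_j=(1,1)L_1\cdots L_j$. Since $(1,1)C_0=(1,1)$, the product rule gives

$$Z_k'=\kappa\omega Z_k(I-C_k).\tag{4.17}$$

Take $r=(\alpha b,1)^{\mathsf T}$ and $r_0=(-1,1)^{\mathsf T}$. Define polynomials in $\omega$ by $a=Z_kr$ and $\omega w=Z_kr_0$, so that $\deg w<k$. We have $C_kr=r$ and $C_kr_0=\beta r$ for a scalar $\beta(\xi)$. Thus (4.17) becomes

$$a'=0,\qquad w'=\kappa(\omega w-\beta a).$$

The coefficient of $\omega^k$ in $a$ is

$$(-1)^k\prod_{j=1}^{k+1}(u_{j-1}+v_j)\Big/\prod_{j=1}^k(u_j+v_j)\ne0.$$

Hence $w'=\kappa\mathcal Mw$, where $\mathcal M$ is multiplication by $\omega$ modulo the fixed polynomial $a$. It follows that $w=\exp(\kappa\xi\mathcal M)w_0$ for a constant $w_0$.

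As $r$ and $r_0$ are independent, $a$ and $w$ determine $Z_k$ linearly. The coefficient of $\omega^j$ in $Z_j$ is a nonzero multiple of $(1,u_j)$. The value of $Z_j$ at $\omega=1$ is a nonzero multiple of $(1,-v_j)$, because $u_1>1$ and $u_{i+1}+v_i>0$. Finally,

$$Z_{j-1}=Z_j\Big(I+\frac{\omega}{1-\omega}P_j\Big).$$

So $(u_k,v_k),\dots,(u_1,v_1)$ are recovered in turn by rational operations.

The coefficient of $\omega^{k-1}$ in $a$ is found by omitting one $P_j$ at a time from the product. The sum of the roots of $a$ is therefore

$$\sum_{j=1}^k\frac{(u_{j-1}+v_{j+1})(u_j+v_j)}{(u_{j-1}+v_j)(u_j+v_{j+1})}=\sum_{j=1}^k\{1+\alpha^2J(\xi+j-1)\},$$

and it does not depend on $\xi$. For $\nu=n-1$ this gives $\Phi(\nu)=\kappa\sum_{j=0}^{n-2}J(\xi+j)$. Evaluating the integral for $\delta$ gives $\delta=\alpha^{-2}\log\{1+\alpha^2J(0)\}$. Now (4.16) follows from Lemma 4.3 and Theorem 4.5. ∎

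**Example 4.8** (no deterioration). Let $\alpha=0$. Then $E=G=\kappa=1$ and $b=Q$. Let $m$ solve $m'(\sigma)=m(\sigma)-m(\sigma-1)$, with $m(0)=1$ and $m=0$ for $\sigma<0$. For $\sigma\ge0$,

$$m(\sigma)=\sum_{j=0}^{\lfloor\sigma\rfloor}\frac{(j-\sigma)^j}{j!}e^{\sigma-j}=1+\int_{\sigma-1}^\sigma m.\tag{4.18}$$

On $[0,\nu]$ the profile is

$$U(\sigma)=(H-Q)\frac{m(\sigma)}{m(\nu)},\qquad V(\sigma)=Q\Big\{1-\frac{m(\nu-\sigma)}{m(\nu)}\Big\}.$$

By (3.2), $F(D^*)$ is the integral of $U(\sigma(t))-\int_{\sigma(t)-1}^{\sigma(t)}U$ against $D^*(t)dt$. By (4.18), this integrand is the constant $U(0)$. Hence

$$W(\nu)=\frac{Q(H-Q)}{m(\nu)},\tag{4.19}$$

which also holds for $\nu=0$. For two and three cycles the denominators are $e$ and $e^2-e$, as in Diamond's linear game [7].

**Example 4.9** (two cycles, unrestricted total). For $\alpha>0$ we claim that

$$\max_{0\le D\le1}s_2(D)=\frac\lambda{\alpha^2},\qquad\text{where }\lambda>0\text{ solves }\ \lambda e^{1+\lambda}=\sinh^2\frac{\alpha H}2.\tag{4.20}$$

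Take $\nu=1$, and put $X=(u_1-1)/(u_1+\alpha b)$ and $Y=(\alpha b-v_1)/(1+v_1)$. Then $XY=\alpha^2J$ on $(0,1)$, and (4.15) reads

$$X'=\kappa(1+XY)X,\qquad Y'=-\kappa(1+XY)Y.$$

Choose $\kappa=1$ and $b=\phi(H)/2$. The end conditions are $Y(0)=Y_0:=\alpha b$ and $X(1)=X_1:=Y_0/(1+2Y_0)$, and $X_1Y_0=\sinh^2(\alpha H/2)$. A solution, with $XY=\lambda$, is

$$X=X_1e^{(1+\lambda)(\xi-1)},\qquad Y=Y_0e^{-(1+\lambda)\xi}.$$

Condition (4.3) holds because

$$E(0)=\frac{1+\lambda}{1-\lambda/Y_0},\qquad\int_0^1\frac{d\xi}G=\int_0^1\frac{1+Y}{1+Y_0}\,d\xi=\frac{1-\lambda/Y_0}{1+\lambda}.$$

We thus have a profile with $\mu=0$. By Lemmas 4.3 and 4.4, its demand is the only maximizer over all totals, and the maximum is $\Phi(1)=\lambda/\alpha^2$.

Finally, we compare an arbitrary demand with the level demand $\bar D=Q/H$.

**Theorem 4.10.** *Let $D\in\mathcal D_Q$.*

1. *For every $\alpha\ge0$ and integer $n\ge1$, $s_{n+1}(D)\le s_n(\bar D)$. Hence $TC^*(D)\le TC^*(\bar D)+K$.*
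2. *For $\alpha>0$, some choice of $Q$, $K$ and $D$ gives $TC^*(D)>TC^*(\bar D)+\{1-1/(\alpha H)\}K$. So no coefficient of $K$ below one is valid for all $\alpha$ and $H$.*
3. *For $\alpha=0$, $TC^*(D)\le TC^*(\bar D)+K\log2$. When $K=Q(H-Q)/2$, the costliest demand attains equality.*

*Proof.* (1) The cost $R_{\bar D}(x,x+\ell)$ does not depend on $x$. Its second derivative in $\ell$ is

$$\frac{\bar D(1-\bar D)e^{\alpha\ell}}{(1-\bar D+\bar De^{\alpha\ell})^2}>0,$$

so $s_n(\bar D)=nR_{\bar D}(0,\ell)$ with $\ell=H/n$.

Extend $D$ with period $H$. Averaging (2.4) with $z=x+\tau_{\bar D}(0,\ell)$ gives

$$\frac1H\int_0^HR_D(x,x+\ell)dx\le R_{\bar D}(0,\ell).$$

So for some $x\in[0,\ell)$, the $n$ consecutive cycles of length $\ell$ starting at $x$ cost at most $s_n(\bar D)$. Split the last one at $H$, and shift the piece $[H,H+x]$ to $[0,x]$. This gives a schedule with $n+1$ cycles and no greater cost.

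(2) Take $D=D_0^*$ and $K=s_1(D)$. Then $TC^*(D)=2K$, while $TC^*(\bar D)\le K+s_1(\bar D)$. As $Q\to0$, (2.2) gives

$$K\sim Q\phi(H),\qquad s_1(\bar D)\sim\frac{Q\{\phi(H)-H\}}{\alpha H}.$$

Hence $s_1(\bar D)<K/(\alpha H)$ for small $Q$, which proves the claim.

(3) Let $h(\sigma)=m(\sigma)-2\sigma$. On $[0,1]$ we have $h=e^\sigma-2\sigma\ge2-2\log2$. For $\sigma\ge1$, (4.18) gives $h(\sigma)=\int_{\sigma-1}^\sigma h$. The first point at which $h$ attains its minimum over an interval $[0,S]$ therefore cannot exceed $1$. So $h\ge2-2\log2$ on $[0,\infty)$, and $m(n-1+\log2)\ge2n$. By (4.19),

$$W(n-1+\log2)\le\frac{Q(H-Q)}{2n}=s_n(\bar D).$$

Choosing $n$ optimal for $\bar D$ and applying (4.14) proves the inequality.

If $K=Q(H-Q)/2$, then $TC^*(\bar D)=K\min_n(n+1/n)=2K$. Since $m(\nu)\le e^\nu$, the right side of (4.14) is at least

$$K\min_{\nu\ge0}(1+\nu+2e^{-\nu})=K(2+\log2).$$

Equality follows. ∎

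## 5. Conclusion

This paper identified the demand of given total that is costliest to serve in the model of [1]. For two or more cycles it is zero at first, then lies strictly between zero and capacity, and ends at full capacity. Whatever the demand, the optimal total cost is at most that of level demand plus one setup. The variant in [1] that counts purchasing instead of deterioration costs differs by the constant $c_1Q$, so it has the same costliest demands for a given total.

An oscillating demand with several optimal schedules is exhibited in [1] for two cycles and no deterioration. Theorem 4.5 shows that the costliest demand has a continuum of them, for every $n\ge2$ and every $\alpha\ge0$. Lemma 4.4 also gives a guarantee to a plant that must fix its restart times before it learns the demand. If it draws $\xi$ uniformly and later adjusts only the run lengths, its expected holding and deterioration cost is at most $W(\nu)$ for every fixed $D\in\mathcal D_Q$.

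For $\alpha>0$, the constants in Theorem 4.7 are fixed by finitely many matching and end conditions. These have exactly one solution that yields a profile, but we have reduced them to a single explicit equation only in Example 4.9. Models with shortages or time-dependent costs are not covered.
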